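# User Weights and Cutoffs Steer Locally Improving Creators to Near-Optimal Welfare under Distance and Nonnegative Dot-Product Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Content creators who improve by trial and error can settle in states that serve users poorly. Yao et al. (2024a) proposed guiding them through per-user reward weights and matching parameters, but it has been unknown whether these instruments can lead to a global optimum. We show that they can, for every finite user population under distance-based relevance or dot-product relevance with nonnegatively correlated users. The platform knows the model and observes the content. Creators take small steps of a common size and can all reach the relevant content region. Given any target content profile, our policy makes every user at least as well off as in the target, up to $\varepsilon$. It works from any initial state, in polynomially many steps, with high probability. It uses only reward weights, which may span an exponential range, and top-$K$ cutoffs. The guarantee fails for positive weights with a fixed cutoff, and for weights clipped to a fixed range. For affine dot-product relevance and a set of probe users surrounding the origin, we also steer creators with different convex strategy sets to individually prescribed positions, in time average.

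## 1 Introduction

A recommender system can only serve content that somebody has produced. Creators decide what to produce from the rewards they observe, and they tend to revise their work in small steps. A platform may therefore know of a much better content distribution and have no evident way to reach it.

Yao et al. (2024a) modeled this situation with creators who follow *local better response* (LBR) dynamics. They proposed three interventions:

- user importance reweighting (UIR), which rescales the reward earned from each user;
- soft matching truncation (SMT), which personalizes the softmax temperature;
- hard matching truncation (HMT), which personalizes the top-$K$ cutoff.

Their experiments show welfare gains. Their analysis derives a locally improving weight update, by approximation, for orthogonal users and many creators. This leaves open how much welfare the interventions can ultimately deliver.

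The difficulty is that these instruments act on users. Any incentive offered to one creator through a user is also offered to every creator whom that user ranks higher. Moving one creator therefore disturbs others, and a creator in transit may capture the audience that was holding another in place.

We overcome this by gathering all creators at the user who is farthest from her planned content. We then release them one by one, farthest destination first, so that they arrive almost together. Under this schedule, no creator outranks an earlier one on the earlier one's audience. Weights and cutoffs can then give each released creator its own objective. Our contributions are as follows.

1. **Global optimality (Theorem 1).** In the two relevance models of Section 3, an informed platform using UIR and HMT can match any target profile for all users simultaneously, up to $\varepsilon$. This holds from any start and takes polynomially many small LBR steps. It covers the utilitarian optimum, the max-min optimum and every other Pareto optimum.
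2. **Limits of weaker interventions (Proposition 1).** With the cutoff fixed at $K$, positive weights and arbitrary temperatures can be held to an $O(K/n)$ fraction of the optimum for exponentially long. With clipped weights, no positive fraction is guaranteed.
3. **Heterogeneous creators (Theorem 2).** For affine dot-product relevance and probe users surrounding the origin, the three instruments position every creator individually, in time average. The creators may have different full-dimensional convex strategy sets.

## 2 Related Work

Games among content creators were studied by Ben-Porat and Tennenholtz (2018), Hron et al. (2022) and Jagadeesan et al. (2022). Yao et al. (2023a) bounded the welfare loss under top-$K$ recommendation when creators have no regret against all strategies, a property that LBR lacks. Yao et al. (2023b) designed rewards whose potential function is welfare. Under these rewards an optimal equilibrium exists, but improving creators may stop at a local maximum. Yao et al. (2024b) optimized personalized temperatures when creators choose production volume. De Pasquale et al. (2026) discuss recommendation as a control problem.

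Prasad et al. (2023) share our goal of leading providers along paths to an optimum. Their platform sends each provider a suggested location and an audience commitment, and plans joint paths by integer programming. Zhang et al. (2023) steer no-regret learners with player-specific payments. Our platform has neither channel. Zhang, Du and Dong (2026) give controllability conditions for regularized learners in finite games.

The closest idea is due to Spiegelman et al. (2018). They move better-responding miners between equilibria, in stages, by changing the rewards of finitely many coins. They tell miners apart by their distinct mining powers, and a miner can jump to any coin. Our creators may be identical and must travel through one another's audiences.

We also borrow three techniques. Lemma 1 adapts Hartigan's exchange step for clustering (see Telgarsky and Vattani, 2010). Theorem 2 uses shears, as in the simultaneous control of neural ODEs (Ruiz-Balet and Zuazua, 2023), and a discrete form of Tanaka's local-time argument.

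## 3 The Model of Content Creation Competition

We use the game of Yao et al. (2024a) with its default engagement reward.

1. **Users and creators.** There is a set $\mathcal X$ of $m$ users in the unit ball of $\mathbb R^d$, $d\ge2$, with masses $p_x>0$ summing to one. Creator $i\in[n]$ holds a strategy $s_i$ in a compact convex subset $\mathcal S_i$ of that ball. Relevance is $\sigma(s,x)\in[0,1]$.

2. **Matching.** The $K(x)\in[n]$ most relevant creators are *exposed* to user $x$, with ties broken by index. An exposed creator is matched with probability $P_i(x)\propto e^{\sigma(s_i,x)/\beta}$, where $\beta\in(0,\infty]$. For the others, $P_i(x)=0$.

3. **Utilities.** Given weights $w(x)\ge0$, creator utility, user utility and welfare are
$$u_i=\sum_xp_xw(x)\sigma(s_i,x)P_i(x),\qquad \pi_x=\sum_i\sigma(s_i,x)P_i(x),\qquad W=\sum_xp_x\pi_x .$$
No profile and matching rule can exceed $\mathrm{OPT}=\max_s\sum_xp_x\max_i\sigma(s_i,x)$.

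4. **Dynamics.** At each step a uniformly random creator $i$ draws a uniform unit vector $g$. It *accepts* if its utility at the *trial point* $s_i+\eta g$ is at least its current utility. It then moves to $\Pi_i(s_i+\eta g)$, where $\Pi_i$ is the projection onto $\mathcal S_i$.

5. **Platform.** The platform knows the instance and $\eta$. Once per *epoch* of $M$ steps, it observes the profile and posts $(w,K)$. It does not know who will move next.

We consider two relevance models. In both, $f_x$ is a $C^2$ function with values in $[0,1]$ and $|f_x'|,|f_x''|\le L$, where $L\ge 1$.

- **(Dist)** $\sigma(s,x)=f_x(\|s-x\|)$, with $-f_x'(r)\ge r/L$ on $[0,3]$. Every $\mathcal S_i$ contains the convex hull of $\mathcal X$.
- **(Dot)** $\sigma(s,x)=f_x(\langle s,x\rangle)$, with $f_x'\ge1/L$ on $[-2,2]$. Users are unit vectors with pairwise nonnegative inner products. Every $\mathcal S_i$ is the unit ball.

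Model (Dist) includes the score $1-\|s-x\|/3$ used by Yao et al. (2024a), as well as quadratic and Gaussian scores. Model (Dot) includes their orthogonal users and all nonnegative user embeddings, since user norms can be absorbed into $f_x$.

To treat the models together, define the *mismatch* $\ell$ and its negative gradient $v$:
$$\text{(Dist)}\quad \ell(s,z)=\tfrac12\|s-z\|^2,\ \ v_z(s)=z-s;\qquad\quad \text{(Dot)}\quad \ell(s,z)=1-\langle s,z\rangle,\ \ v_z(s)=z .$$
In (Dot), $z$ is always a unit vector. On the unit ball, $\ell(\cdot,z)$ is 2-Lipschitz and $\frac12\|s-z\|^2\le\ell(s,z)\le\|s-z\|$.

Users rank creators by mismatch. A mismatch difference $a\le2$ corresponds to a relevance difference between $a/L$ and $L\sqrt{2a}$. *Geodesics* are segments in (Dist) and shortest arcs of the unit sphere in (Dot). We write $\operatorname{dist}$ for their length.

## 4 Intervention Mechanism Design

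### 4.1 The Necessity of Stronger Interventions

The algorithm of Yao et al. (2024a) deploys one instrument at a time and clips its weights. Both fixed cutoffs and clipping can prevent global optimization.

**Proposition 1.** *The following hold in (Dist) with $d=2$, for all sufficiently small $\eta$.*

*(a) Let $n\ge2K$ be a multiple of $K$. There are an instance with $L=\mathrm{poly}(n)$ and $\mathrm{OPT}\ge1-1/n$, and an initial profile, with the following property. Every policy with cutoff fixed at $K$, positive weights and arbitrary per-user temperatures has $W\le(K+2)/n$ throughout the first $H$ steps, except with probability $200KHe^{-1/(200\eta)}$.*

*(b) Let $\varrho\ge1$ and $\varepsilon\in(0,1/2)$. There are an instance with $\mathrm{OPT}\ge1-\varepsilon$ and an initial profile from which every policy with $0<\max w\le\varrho\min w$ has $W\le2\varepsilon$ forever.*

All proofs are in the appendices.

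### 4.2 Audiences and Routes

Fix a target profile $s^\circ\in\prod_i\mathcal S_i$ and let $b_x=\min_i\ell(s_i^\circ,x)$. We first replace the target by destinations that have clearly separated audiences.

**Lemma 1.** *For $\varepsilon_0\in(0,1)$ there are $\mu=1/\mathrm{poly}(n,m,1/\varepsilon_0)\le\varepsilon_0$, a partition $C_1,\dots,C_k$ of $\mathcal X$ with $k\le n$, points $z_j$, and probability vectors $(q_x)_{x\in C_j}$ such that:*

*(a) $z_j$ equals $\sum_{x\in C_j}q_xx$ in (Dist), and the normalization of this vector in (Dot);*

*(b) $\ell(z_j,x)\le b_x+\varepsilon_0$ for $x\in C_j$;*

*(c) $\ell(z_i,x)\ge\ell(z_j,x)+\mu$ for $x\in C_j$ and $i\ne j$.*

*They can be found by solving polynomially many convex programs.*

Let the *depot* $c$ be a user farthest from her own destination, and let $R$ be that distance. Put $r_j=\operatorname{dist}(c,z_j)$ and number the destinations so that $r_1\ge\dots\ge r_k$. By (c),
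$$c\in C_k,\qquad r_k=R,\qquad r_j\ge R+\mu/2\quad(j<k).\tag{1}$$
In (Dot), all angles among users and destinations are at most $\pi/2$, by (a).

Let $\gamma_j(u)$ be the point at distance $u$ from $z_j$ on the geodesic from $z_j$ to $c$. The next lemma is the reason for our choice of depot. A creator on a longer route who is slightly closer to finishing is preferred by its whole audience to a creator on a shorter route.

**Lemma 2.** *Let $i<j$, $x\in C_i$, $0\le u'\le u\le r_j$ and $u-u'\le\mu^2/256$. Then*
$$\ell(\gamma_j(u),x)-\ell(\gamma_i(u'),x)\ge\mu(u-u')/8 .$$

A cutoff can therefore hide $C_i$ from the creators released after $i$. Creators released before $i$ may still be exposed to $C_i$, so we give their own audiences much larger weights.

### 4.3 Welfare Optimization through Staggered Release

**Scales.** Let $N=nmdLM(1+1/\beta)/\varepsilon$ and $\varepsilon_0=\varepsilon^2/(4L^2)$. Choose successively
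$$\mu\gg\zeta\gg\tau\gg\delta\gg\rho\gg\eta .$$
Here $b\gg a$ means $a=(b/N)^C$ for a sufficiently large absolute constant $C$, except that $\eta$ may be any smaller number. Put $B=3mnLe^{1/\beta}/\eta^2$.

For a unit vector $e$, let $\kappa=\mathbb E\langle g,e\rangle_+=\Theta(d^{-1/2})$. We measure time so that one step lasts $h=\kappa\eta/n$.

**Schedule.** The planned speed at remaining distance $u$ is $V(u)=1$ in (Dist) and $V(u)=\sin u$ in (Dot). Suppose $k\ge2$, and define
$$\Gamma(u)=\int_\zeta^u\frac{da}{V(a)},\qquad t_j=\Gamma(r_1)-\Gamma(r_j)+j\tau,\qquad t^*=\Gamma(r_1)+\tau .$$
If $r_k<2\zeta$, set $t_k=t^*$ instead. Then $t_1=\tau$, consecutive $t_j$ differ by at least $\tau$, and $t_k\le t^*=O(1/\zeta)$. We round all scheduled times to epoch boundaries. This changes them by at most $Mh$, which the error terms below absorb.

> **Algorithm 1: Staggered Release**
>
> Start at time $-T_0$, where $T_0=32n/\rho$, with all creators *waiting*.
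>
> For $j<k$, *window $j$* is $[t_j-\delta,t_j)$. At time $t_j$, *launch* the waiting creator whom $c$ ranks last, and rename it $j$. At time $t_k$, launch any waiting creator as $k$. If $k=1$, launch it at the very start.
>
> Audience $C_j$ is *active* from the start of window $j$, and $C_k$ from time $t_k$. At the start of each epoch, post the following.
>
> 1. **Depot.** Before $t_k$, set $p_cw(c)=B$. Let $K(c)$ be the number of waiting creators, less one during a window.
> 2. **Cutoffs.** For $x\in C_j$, set $K(x)=n$ during window $j$. From $t_j$ on, use the smallest cutoff that exposes creator $j$ and either equals $n$ or leaves a mismatch gap of at least $7Mη$ between exposed and unexposed creators.
> 3. **Weights.** For active $C_j$, let $y_0$ be the position of creator $j$, or of any waiting creator during window $j$. For $x\in C_j$, let $\sigma$ and $P$ be that creator's relevance and matching probability. Define $a_x\in[0,L]$ by $a_x\nabla\sigma(y_0,x)=v_x(y_0)$, with $a_x=0$ if $v_x(y_0)=0$. Set
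> $$p_xw(x)=\frac{B^{-j}q_xa_x}{P\,\bigl(1+\sigma(1-P)/\beta\bigr)}+B^{-k-1}.$$
> 4. **Other users.** Set $K(x)=1$ and $p_xw(x)=B^{-k-1}$.

Launching and renaming are internal bookkeeping. All creators face the same posted $(w,K)$, all weights are positive, and $\beta$ is never changed.

**Theorem 1.** *There is a polynomial $Q=Q(N)$ with the following property. Take any instance of (Dist) or (Dot), any $\varepsilon\in(0,1)$, any target $s^\circ$, any initial profile, any $\eta\le Q^{-2}$ and any horizon $H$. Under Algorithm 1, with probability at least $1-He^{-1/(Q\eta)}$,*
$$\pi_x\ge\max_i\sigma(s_i^\circ,x)-\varepsilon\qquad\text{for every user }x$$
*at every step from $Q/\eta$ to $H$. In particular, a welfare-optimal target gives $W\ge\mathrm{OPT}-\varepsilon$ at all these steps.*

The theorem needs no separation, genericity or minimum-mass assumption on the users. Multiplying all weights by a common factor changes no decision, so payments can be scaled to fit any positive budget.

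The target is an input. Finding the best one contains $k$-means clustering as a special case. The theorem shows that whatever solution the platform can compute for obedient creators, it can obtain from competing LBR creators, up to $\varepsilon$.

### 4.4 Creators with Different Strategy Sets

When creators have different abilities, it matters which creator goes where. Suppose a set of *probe users* surrounds the origin. The platform can then push all creators in one direction and push them back, leaving a net displacement only for the creator of a chosen rank.

**Theorem 2.** *Let $\sigma(s,x)=\frac12+\frac14\langle s,x\rangle$ and $M=1$. Suppose the convex hull of $\mathcal X_0\subseteq\mathcal X$ contains the ball of radius $r$ about the origin, and each $\mathcal S_i$ contains some ball of radius $r$. For every target $s^\circ$ and every $\eta\le r^3$, there is a randomized policy such that, from any initial profile and for all $T\ge\eta^{-2}$,*
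$$\frac1T\sum_{t<T}\mathbb E\sum_i\|s_i^{(t)}-s_i^\circ\|^2\le\mathrm{poly}(n,d,1/r)\,\eta^{1/3}.$$
*The policy uses nonnegative weights, cutoffs and temperature $\infty$ on $\mathcal X_0$. Every other user has weight zero and is always matched with her most relevant creator.*

Hence every user outside $\mathcal X_0$ gets expected time-average utility at least $\max_i\sigma(s_i^\circ,x)-\mathrm{poly}(n,d,1/r)\,\eta^{1/6}$.

## 5 Conclusion

In models (Dist) and (Dot), an informed platform can lead locally improving creators to a near-optimal outcome using only user weights and cutoffs. The cutoff keeps later creators away from an audience, and the weights keep earlier creators from responding to it.

These results establish what the instruments can achieve, and we have not tested them empirically. The polynomials are large, and Algorithm 1 gives no welfare guarantee during the transition. It continues to intervene afterwards. Its weights $p_xw(x)$ span a factor of up to $B^{n+2}$, so it relies on LBR responding to the sign of a utility change however small that change is. It also relies on a common step size and update rate. Whether polynomially bounded weights suffice, and whether unequal speeds can be handled, remain open.

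## Appendix A. Proof of Proposition 1

Let every $\mathcal S_i$ be the unit disc and let $f_x(r)=1/(1+Ar)$. For $A\ge24$ this satisfies (Dist) with $L=2A^2$.

**(a)** Take $A=1000n^2$. Space $n$ heavy users, of equal mass and total mass $1-1/n$, evenly on the circle of radius $10^{-3}$ about the origin. Space $n/K-1$ light users, of total mass $1/n$, evenly on the unit circle. Start with $K$ creators on each light user and $K$ *free* creators at the origin. Placing one creator on each heavy user shows $\mathrm{OPT}\ge1-1/n$.

Suppose the free creators have norm at most $1/4$. Every other creator is then exposed only to its own light user, including at trial points, so it rejects every trial. The free creators are exposed exactly to the heavy users. Each is within $10^{-3}/n$ of at most one heavy user and has relevance at most $1/n$ to the rest. Thus $W\le(K+2)/n$.

Consider a free creator at $y$ with $\|y\|\in[1/8,1/4]$. If $\langle g,-y/\|y\|\rangle\ge1/20$, the trial approaches every heavy user and is accepted. If this inner product is at most $-1/20$, the trial recedes from all of them and is rejected. So each update of this creator changes $\|y\|$ in expectation by at most $-\eta(1/\pi-1/20)+O(\eta^2)\le-\eta/5$.

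By Azuma's inequality, it crosses the annulus outward in exactly $t$ of its updates with probability at most
$$\exp\Bigl(-\frac{(1/10+t\eta/5)^2}{8t\eta^2}\Bigr)\le e^{-1/(200\eta)-t/200}.$$
Sum over $t$, the $K$ free creators and the $H$ starting steps.

**(b)** Take one creator, so that cutoffs and temperatures have no effect. Take two users at distance one, with masses $\varepsilon$ and $1-\varepsilon$, and start at the lighter one. Let $A>\max(24,8\varrho/\varepsilon)$ and $\eta\le1/A$.

In units of the lighter user's weight, each trial loses at least $\varepsilon A\eta/2$ and gains at most $4\varrho\eta/A$. So the creator never moves, and $W\le\varepsilon+1/A\le2\varepsilon$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\Lambda=(n+2m)/\varepsilon_0^2$ and $\chi(t)=t+\Lambda t_+^2$. For a nonempty set $C$ of users, let $z_C$ minimize the convex function
$$J_C(z)=\sum_{x\in C}\chi\bigl(\ell(z,x)-b_x\bigr)$$
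over the unit ball. The first-order condition gives (a), with $q_x\propto\chi'(\ell(z_C,x)-b_x)\ge1$. In (Dot), the gradient never vanishes, so $z_C$ is a unit vector.

For some $A=O(m\Lambda)$ with $A\ge\Lambda$,
$$J_C(y)\le J_C(z_C)+A\|y-z_C\|^2.\tag{2}$$
This holds for $y$ in the ball in (Dist), and for $y$ on the sphere in (Dot). Indeed, $\nabla J_C$ is $O(m\Lambda)$-Lipschitz. The linear term vanishes in (Dist), and equals $\frac12\|\nabla J_C(z_C)\|\,\|y-z_C\|^2$ in (Dot).

Define the cost of a partition as its number of parts plus $\sum_CJ_C(z_C)$. Start from the partition of users by their favorite creator in $s^\circ$, which costs at most $n$. Put $\mu=1/(8192A^3)$. We show that if (c) fails, the cost can be lowered by $\mu$ without adding parts.

If $\|z_i-z_j\|^2\le1/(2A)$ for some $i\neq j$, merging these parts saves at least $1/2$, by (2).

Otherwise, suppose $x\in C_j$ and $\ell(z_i,x)<\ell(z_j,x)+\mu$. One of $z_i,z_j$ is at distance at least $\|z_i-z_j\|/2$ from $x$, so $\ell(z_j,x)+\mu\ge1/(16A)$. Transfer $x$ to $C_i$, discarding $C_j$ if it becomes empty. Move $z_i$ a fraction $t=1/(128A^2)$ of the way along the geodesic to $x$.

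The functions $r^2/2$ and $1-\cos r$ are convex on the relevant ranges. Hence the new mismatch of $x$ is at most
$$(1-t)\ell(z_i,x)\le\ell(z_j,x)+\mu-t/(16A).$$
By $\chi'\ge1$ and (2), the cost changes by at most $\mu-t/(16A)+4At^2=-\mu$.

The cost is always at least $-2m+\Lambda\max_{j,\,x\in C_j}(\ell(z_j,x)-b_x)_+^2$. So the process stops within $(n+2m)/\mu$ iterations, at a partition satisfying (c). Its cost is at most $n$, which gives (b). ∎

**Proof of Lemma 2.** Write $\ell_i(u)=\ell(\gamma_i(u),x)$, and define $\ell_j$ likewise. Let $e$ be the unit tangent of $\gamma_i$ at $z_i$. By the choice of depot, $\operatorname{dist}(x,z_i)\le R$.

Let $u\in[R,r_i]$. In (Dist),
$$\ell_i'(u)=u-\langle x-z_i,e\rangle\ge u-R.$$
In (Dot),
$$\ell_i'(u)=\langle z_i,x\rangle\sin u-\langle e,x\rangle\cos u\ge\sin(u-R).$$
In both models, therefore,
$$\ell_i'(u)\ge(u-R)/2\qquad(R\le u\le r_i).\tag{3}$$

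Let $G=\ell_j-\ell_i$ on $[0,r_j]$. Lemma 1(c) gives $G(0)\ge\mu\ge\mu r_i/8$. Since $\gamma_j(r_j)=c=\gamma_i(r_i)$, equations (1) and (3) give
$$G(r_j)=\ell_i(r_i)-\ell_i(r_j)\ge\tfrac14(r_i-r_j)(r_i+r_j-2R)\ge\mu(r_i-r_j)/8.$$

In (Dist), $G$ is affine. In (Dot), if $r_j>0$,
$$G(u)=\frac{\sin(r_j-u)\,G(0)+\sin(u)\,G(r_j)}{\sin r_j}.$$
This is at least the affine interpolant, because sine is concave and both endpoint values are nonnegative. So in both models $G(u)\ge\mu(r_i-u)/8$.

The quantity to be bounded is $G(u)+\ell_i(u)-\ell_i(u')$. If $r_i-u\ge\mu/8$, it is at least $\mu^2/64-2(u-u')\ge\mu^2/128$, which suffices. Otherwise (1) gives $u'\ge R+\mu/4$, and (3) gives $\ell_i(u)-\ell_i(u')\ge\mu(u-u')/8$. ∎

## Appendix C. Proof of Theorem 1

The notation $O^*(\cdot)$ hides factors polynomial in $N$, $1/\mu$ and $1/\zeta$. These factors do not depend on $\tau,\delta,\rho,\eta$. *Drift* means the conditional expected change in one step.

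We use two facts about a unit vector $e$. First, $\mathbb E[g\,\mathbf 1\{\langle g,e\rangle\ge0\}]=\kappa e$. Second, since $d\ge2$, the variable $\langle g,e\rangle$ lies in any given interval of length $a$ with probability $O(\sqrt{da})$.

### C.1 Which trials are accepted

Say that a creator at $y$ *chases $z$* if it accepts when $\langle g,v_z(y)\rangle\ge\Delta$ and rejects when $\langle g,v_z(y)\rangle\le-\Delta$, for some $\Delta=O^*(\eta)$.

For an exposed creator, the derivative of $\sigma P$ with respect to its own relevance is
$$F=P\bigl(1+\sigma(1-P)/\beta\bigr)\ge e^{-1/\beta}/n .$$
For $0\le j\le k$, a creator's total payoff from active audiences of index above $j$, and from all the terms $B^{-k-1}$, is therefore at most
$$2Lne^{1/\beta}B^{-j-1}+mB^{-k-1}\le\eta^2B^{-j}.\tag{4}$$

**(F1) The depot.** *Before $t_k$, a creator exposed to $c$ accepts any trial that lowers $\ell(\cdot,c)$ by at least $L\eta^3$, and rejects any trial that raises it by that much. In particular, it chases $c$. An unexposed creator accepts any trial point at which it would be exposed to $c$.*

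In the first case, the payoff from $c$ changes by at least $Be^{-1/\beta}\eta^3/n>\eta^2$, and losing exposure only enlarges a loss. In the second case it rises from zero to at least $1$, because $\sigma\ge1/(2L)$ at all trial points. Now apply (4) with $j=0$.

**(F2) The cutoffs.** *From $t_j$ on, the set exposed to $x\in C_j$ contains $j$ and does not change within an epoch, even at trial points. Each member $i$ satisfies $\ell(s_i,x)\le\ell(s_j,x)+7nM\eta$.*

Each mismatch changes by at most $3M\eta$ in an epoch, so the gap at the cutoff cannot close. By minimality, all earlier gaps after creator $j$ start the epoch below $7M\eta$.

**(F3) The audiences.** *Let $C_j$ be active. Consider a creator at $y$, exposed to all of $C_j$, with $\|y-y_0\|\le\Delta$ and $M\eta\le\Delta=O^*(\delta)$. Suppose that, at both $y$ and the trial point, it is not exposed to any user in $C_1,\dots,C_{j-1}$, nor to $c$ if the time is before $t_k$. Then its utility change is*
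$$B^{-j}\eta\bigl(\lambda_j\langle g,v_{z_j}(y)\rangle+O^*(\Delta)\bigr),\qquad\text{where }\lambda_j\ge m^{-1/2}.$$

Along the trial segment, $P$ is within a factor $e^{O(L\Delta/\beta)}$ of the value used in Algorithm 1. So $F$ is within a factor $1+O^*(\Delta)$ of the denominator used there.

Also, $a_x\nabla\sigma(\cdot,x)=v_x(y)+O(L^2\Delta)$ almost everywhere on the segment. In (Dot), this follows from $|f_x''|\le L$. In (Dist), it follows from
$$\bigl|\,a_x|f_x'(r)|-r\,\bigr|\le(L^2+1)\,\bigl|\,r-\|y_0-x\|\,\bigr|,$$
which remains valid near $x$.

By Lemma 1(a), $\sum_{x\in C_j}q_xv_x=\lambda_jv_{z_j}$. Here $\lambda_j=1$ in (Dist), and $\lambda_j=\|\sum q_xx\|\ge m^{-1/2}$ in (Dot). Integrating along the segment and applying (4) proves (F3).

### C.2 Drift and concentration

Let $z$ be $c$ or a destination. If a creator at $y$ chases $z$, then
$$\text{the drift of its mismatch }\ell(y,z)\text{ is at most }-h\,\ell(y,z)/2+O^*(\eta^2).\tag{5}$$

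In (Dist), projection does not increase the distance to $z$. The drift is thus at most $-h\|z-y\|+O^*(\eta^2)$, which gives (5).

In (Dot), an accepted and projected step raises $\langle y,z\rangle$ by at least
$$\eta\langle g,z\rangle-\eta\langle y,z\rangle_+\langle g,y\rangle_+-O(\eta^2).$$
The drift of $\langle y,z\rangle$ is thus at least $h(1-\langle y,z\rangle_+)-O^*(\eta^2)$. Since $1-\langle y,z\rangle_+\ge\ell(y,z)/2$, this gives (5).

We will use at most $3n+1$ processes: $\Psi$ in this subsection, $Y_j$ in C.4, $Z_j$ in C.5 and $\ell(s_j,z_j)$ in C.6. Each is defined on every history during a scheduled period, and an LBR step changes it by $O(\eta/\delta)$. Summing its one-step changes minus their drifts gives a martingale.

Let $\mathcal E$ be the event that, during the first $H$ steps, none of these martingales changes by more than $\rho/8$ over a time interval of length at most $T_0+t^*$. (Take $t^*=0$ if $k=1$.) The maximal form of Azuma's inequality and a union bound give
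$$\Pr(\mathcal E^c)\le8nH\exp\Bigl(-\Omega\Bigl(\frac{\rho^2\delta^2h}{(T_0+t^*)\eta^2}\Bigr)\Bigr)\le He^{-1/(Q\eta)}$$
for a suitable polynomial $Q$. The rest of the proof takes place on $\mathcal E$.

**(F4)** *Suppose one of these processes $\Phi\in[0,2n]$ has drift at most $-h\Phi/2+O^*(\eta^2)$ on an interval, with downward jumps allowed between steps. Then $\Phi\le\max(\Phi_{\rm start},\rho/2)+\rho/4$ throughout, and $\Phi\le\rho$ once time $T_0$ has elapsed.*

While $\Phi\ge\rho/2$, the drift is at most $-h\rho/8$. An excursion above $\rho/2$ lasting time $T_0$ would lower $\Phi$ by at least $4n-\rho/8>2n$, which is impossible. On a shorter excursion, $\Phi$ rises by at most $\rho/8$ plus one step. This proves (F4).

Before $t_k$, let $\Psi$ be the sum of the $K(c)$ smallest values of $\ell(s_i,c)$. After a step, $\Psi$ is at most the sum over the previously exposed creators. Moreover, $K(c)$ never increases. So (F1), (5) and (F4) give
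$$\Psi\le\rho\quad\text{on }[0,t_k).\tag{6}$$

### C.3 The invariant

Let $k\ge2$. For $t\in[t_j,t^*]$, define the planned remaining distance $u_j(t)$ by
$$\Gamma(u_j(t))=\Gamma(r_1)+j\tau-t .$$
Thus $u_j(t_j)=r_j$ and $\dot u_j=-V(u_j)$. If $r_k<2\zeta$, we omit creator $k$ until C.6. Since $u_j\ge\zeta$ and $V\in[\zeta/2,1]$ on the relevant range,
$$\zeta\tau/2\le u_j(t)-u_i(t)\le n\tau\qquad(i<j).$$

We prove the following by induction over the steps in $[0,t^*]$.

> **(I)** Each launched creator $j$ is within $3n\delta/\kappa$ of $\gamma_j(u_j(t))$. If $j<k$, it is also at distance at least $\mu\delta/64$ from $c$.

Assume (I) holds up to the present. Before $t_k$, every launched creator has mismatch above $2\rho$ with $c$. By (6), it is not exposed to $c$, even at a trial point.

Outside the windows, the waiting creators are therefore exactly those exposed to $c$, and they lie within $\sqrt{2\rho}$ of it. During a window, exactly one waiting creator is unexposed. Call it the *outsider*, and call the other waiting creators *insiders*. The outsider's identity may change. A window has $\delta/h$ steps, so all waiting creators remain within $2n\delta/\kappa$ of $c$.

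For launched creators $i<j$ and $x\in C_i$, Lemma 2 gives
$$\ell(s_j,x)-\ell(s_i,x)\ge\mu\zeta\tau/16-O^*(\delta)>7nM\eta .$$
During window $j$, the same holds with any waiting creator in place of $j$, by applying the lemma at time $t_j$. By (F2), these creators are not exposed to any user in $C_i$. Two consequences follow from (F3):

- Each launched creator $j$ chases $z_j$.
- During window $j$, (F3) applies to the outsider with $\Delta=O^*(\delta)$, whenever its trial point is not exposed to $c$.

### C.4 A window releases one creator

For $j<k$, define a progress function $\varphi$. In (Dist), let $\varphi(y)=r_j-\|y-z_j\|$. In (Dot), write $z_j=c\cos r_j+e_j\sin r_j$ with $e_j\perp c$ a unit vector, and let $\varphi(y)=\langle y,e_j\rangle$. In both models $\varphi$ is 1-Lipschitz and $\varphi(c)=0$. We claim that
$$\varphi(s_j)\ge\mu\delta/32\quad\text{at time }t_j.\tag{7}$$
Because creators may keep exchanging ranks, we use a potential that does not depend on who the outsider is.

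**Model (Dist).** Let
$$Y_j=\sum_{i\text{ waiting}}\varphi(s_i)-\frac3\delta\sum_{i\text{ exposed to }c}\|s_i-c\| .$$
Projection cannot lower $Y_j$, and moves of launched creators do not affect it.

Suppose the selected creator is waiting. Let $r$ and $r'$ be the distances from $c$ to its position and to its trial point. Let $a=r$ for an insider, and let $a$ be the largest insider distance for the outsider. Thus $a\le r$. There are three cases.

- **$r'<a-\delta\eta$.** The trial is accepted, by (F1). The second sum falls by at least $\delta\eta$, so $Y_j$ rises by at least $2\eta$.
- **$r'>a+\delta\eta$.** An insider rejects, by (F1). The outsider follows (F3) and cannot increase the second sum. Then $Y_j$ rises by at least $\eta\langle g,e\rangle_+-O^*(\delta\eta)$, where $e$ is the unit direction from its position to $z_j$.
- **$|r'-a|\le\delta\eta$.** Here $Y_j$ falls by at most $4\eta$. This case is impossible if $r<\eta/4$. Otherwise, $r'^2=r^2+\eta^2+2\eta r\langle g,e'\rangle$ for a fixed unit vector $e'$, and $|r'^2-a^2|\le3\delta\eta r$. This confines $\langle g,e'\rangle$ to an interval of length $3\delta$, so the case has probability $O^*(\sqrt\delta)$.

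The outsider is selected with probability $1/n$. So $Y_j$ has drift at least $h-O^*(\sqrt\delta\,\eta)$.

**Model (Dot).** Let $Y_j=\sum_{i\text{ waiting}}\varphi(s_i)$. Since $|\varphi(s_i)|=O^*(\delta)$, projection changes $Y_j$ by $O^*(\delta\eta)$. Put $U=\langle g,e_j\rangle$, which is symmetric conditionally on $\langle g,c\rangle$.

Up to events of probability $O^*(\sqrt\delta)$, the acceptance events are as follows. An insider accepts on $\{\langle g,c\rangle\ge0\}$, on which $U$ has mean zero. The outsider accepts on
$$\{\langle g,c\rangle>a\}\cup\{\langle g,z_j\rangle\ge0\}$$
for some $a\ge0$.

Given $\langle g,c\rangle$, the outsider's event is either everything or an upper half-line in $U$. So the conditional expectation of $U\mathbf 1\{\text{accept}\}$ is nonnegative. When $\langle g,c\rangle\le0$, the event is exactly $\{\langle g,z_j\rangle\ge0\}$. The function
$$t\mapsto\mathbb E\bigl[U\mathbf 1\{\langle g,z_j\rangle\ge0\}\mid\langle g,c\rangle=t\bigr]$$
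is even almost everywhere and has mean $\kappa\sin r_j$. Hence $\mathbb E[U\mathbf 1\{\text{accept}\}]\ge\frac12\kappa\sin r_j\ge\kappa\mu/8$. So $Y_j$ has drift at least $h\mu/8-O^*(\sqrt\delta\,\eta)$.

**Both models.** The drift is at least $h\mu/16$, so $Y_j$ gains at least $\mu\delta/16-\rho$ over the window. By (6), at the start $|Y_j|=O^*(\sqrt\rho/\delta)$, and at the end $Y_j\le\varphi(s_j)+n\sqrt{2\rho}$. Since $\rho\ll\delta$, this proves (7).

### C.5 Launched creators follow the plan

Let $e(y)=v_{z_j}(y)/\|v_{z_j}(y)\|$, with $e=0$ where $v_{z_j}$ vanishes. This is a supergradient of a concave function, so
$$\langle y-y',e(y)-e(y')\rangle\le0.\tag{8}$$
Start a reference point $\hat y$ at creator $j$'s launch position, and update it at each step by $\hat y\mapsto\Pi_j(\hat y+he(\hat y))$. Let $Z_j=\|s_j-\hat y\|^2$.

Creator $j$ chases $z_j$, and $\|v_{z_j}(s_j)\|\ge\zeta/2$ by (I). Its mean displacement before projection is therefore $he(s_j)+O^*(\eta^{3/2})$. By (8) and nonexpansiveness of projection, $Z_j$ has drift at most $O^*(\eta^{3/2})$. Hence up to time $t^*$,
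$$Z_j\le\rho/8+O^*(\sqrt\eta)\le\rho .$$

The planned point $\gamma_j(u_j(t))$ obeys the same recursion as $\hat y$, up to $O(h^2)$ per step. This is immediate in (Dist). In (Dot), the recursion changes the angle $u$ to $\arctan\frac{\sin u}{\cos u+h}=u-h\sin u+O(h^2)$.

By (8) again, the squared distance between $\hat y$ and the planned point grows by $O(h^2)$ per step. That distance starts at most $2n\delta/\kappa$. So the creator is within $2n\delta/\kappa+\sqrt\rho+O^*(\sqrt\eta)$ of its plan, which proves the first part of (I).

For the second part, let $j<k$. In (Dist), $\varphi(\hat y)$ increases. In (Dot), $\hat y$ is always a nonnegative combination of the launch position and $z_j$, with coefficient sum at least one. Indeed, adding $hz_j$ raises the sum, and an active projection leaves a vector of norm one.

Together with (7) and $\sin r_j\ge\mu/4$, this gives $\varphi(\hat y)\ge\mu\delta/32$ in both models. Thus $\|s_j-c\|\ge\mu\delta/32-\sqrt\rho\ge\mu\delta/64$. The induction is complete.

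### C.6 Creators stay at their destinations

At time $t^*$, each launched creator $j$ is within $3\zeta$ of $z_j$. This follows from (I) and $u_j(t^*)\le\zeta+n\tau$. If $r_k<2\zeta$, it follows for creator $k$ from (6). Hence $\ell(s_j,z_j)\le3\zeta$ for all $j\le k$.

Suppose all these mismatches are at most $4\zeta$, so that $\|s_j-z_j\|\le\sqrt{8\zeta}$. Lemma 1(c) gives
$$\ell(s_j,x)-\ell(s_i,x)\ge\mu/2\qquad(i<j\le k,\ x\in C_i).$$
By (F2) and (F3), each creator $j\le k$ chases $z_j$, wherever the unlaunched creators are. By (5) and (F4), its mismatch stays at most $3\zeta+\rho/4$. The supposition therefore persists until step $H$.

If $k=1$, the launched creator chases $z_1$ from the start. Then (F4) gives $\ell(s_1,z_1)\le\rho$ once time $T_0$ has elapsed.

Finally, by (F2) and Lemma 1(b), every creator exposed to $x$ has mismatch at most
$$b_x+\varepsilon_0+2\sqrt{8\zeta}+7nM\eta\le b_x+2\varepsilon_0 .$$
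Its relevance is thus at least $\max_i\sigma(s_i^\circ,x)-2L\sqrt{\varepsilon_0}=\max_i\sigma(s_i^\circ,x)-\varepsilon$. The same bound holds for $\pi_x$, which is an average of these relevances. The transition takes $(T_0+t^*)/h\le Q/\eta$ steps. ∎

## Appendix D. Proof of Theorem 2

Here $O^*(\cdot)$ hides factors polynomial in $n$, $d$ and $1/r$. Put $\alpha=\eta^{1/3}\le r$.

**Two directions.** Choose a probe $x_1$ of norm at least $r$. Choose a probe $x_2$ whose component orthogonal to $x_1$ has norm at least $r$. Let $e_a=x_a/\|x_a\|$, and let $\nu$ be the component of $e_1$ orthogonal to $e_2$, so that $\|\nu\|\ge r$.

Every vector $y$ splits as $y^{[1]}+y^{[2]}$, where $y^{[2]}=\langle y,e_1\rangle\nu/\|\nu\|^2$. These components satisfy $y^{[a]}\perp e_a$ and $\|y^{[a]}\|\le2\|y\|/r$.

**Interventions.** With cutoff $n$ and temperature $\infty$ on the probes, every creator has the same affine utility. Nonnegative weights can make its gradient any vector $b$. Call this intervention $\mathrm{Flat}(b)$.

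Let $v\perp e_a$ with $\|v\|\le\alpha$. We claim that $-e_a+v$ is a nonnegative combination of the probes other than $x_a$. For $v=0$, write $-e_a$ as a nonnegative combination of all probes, and move the $x_a$ term to the other side. In general, $v$ is a nonnegative combination with coefficient sum at most one. Its $x_a$ term is therefore absorbed by $-e_a$.

Define $\mathrm{Cut}(a,k,v)$ as follows. The other probes, with cutoff $n$, supply gradient $-e_a+v$. Probe $x_a$ has cutoff $k$ and supplies gradient $e_a/2$ to the creators exposed to it. For $k=0$, give $x_a$ weight zero.

Call a profile *tied* if $|\langle s_i-s_j,e_a\rangle|\le\eta$ for some $a$ and some $i\ne j$. At an untied profile, no trial changes exposure. The normalized utility gradient under $\mathrm{Cut}(a,k,v)$ is then $-e_a+2v+O(\alpha^2)$ for the top $k$ creators, and $-e_a+v+O(\alpha^2)$ for the rest.

Now sum the normalized gradients over the four interventions
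$$\mathrm{Cut}(a,k,v),\quad\mathrm{Cut}(a,k-1,-v),\quad\mathrm{Flat}(e_a),\quad\mathrm{Flat}(e_a).\tag{9}$$
The sum is $v+O(\alpha^2)$ for the creator of rank $k$, and $O(\alpha^2)$ for every other creator.

**The policy.** At a tied profile, post $w\equiv0$, under which every trial is accepted. At an untied profile, do the same with probability $1-\alpha$. With the remaining probability:

1. Draw $i\in[n]$ and $a\in\{1,2\}$ uniformly.
2. Let $k$ be the rank of $i$ for $x_a$, and let $v=\frac{\alpha r}4(s_i^\circ-s_i)^{[a]}$.
3. Post a uniformly random entry of (9).

At an untied profile, creator $i$'s mean displacement before projection is
$$\frac{\kappa r\alpha^2\eta}{32n^2}\,(s_i^\circ-s_i)+O^*(\alpha^3\eta).$$
At a tied profile it is zero. Since $\alpha^3=\eta$, the quantity $\Phi=\sum_i\|s_i-s_i^\circ\|^2\le4n$ has drift at most
$$-\frac{\kappa r\alpha^2\eta}{16n^2}\,\Phi\,\mathbf 1\{\text{untied}\}+O^*(\eta^2).$$
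Summing over $T\ge\eta^{-2}$ steps bounds the time average of $\mathbb E[\Phi\mathbf 1\{\text{untied}\}]$ by $O^*(\eta/\alpha^2)=O^*(\alpha)$. It remains to show that ties have expected frequency $O^*(\alpha)$.

**Projections are small.** Let $o_i$ be the center of a ball of radius $r$ in $\mathcal S_i$. Every supporting hyperplane of $\mathcal S_i$ is at distance at least $r$ from $o_i$. Hence, for every $y$,
$$\|\Pi_iy-o_i\|^2\le\|y-o_i\|^2-2r\|y-\Pi_iy\| .$$
Displacements before projection have mean $O(\alpha\eta)$ and norm at most $\eta$. Telescoping $\|s_i-o_i\|^2$ therefore bounds the expected average length of the projection correction by $O^*(\alpha\eta+\eta^2+1/T)=O^*(\alpha\eta)$.

**Ties are rare.** Fix $i\ne j$ and $a$, and put $D=\langle s_i-s_j,e_a\rangle$. Let $\psi$ be the even convex $C^1$ function with $\psi(0)=0$, $\psi''=1/\eta$ on $[-2\eta,2\eta]$, and $\psi''=0$ elsewhere. It is 2-Lipschitz, so $0\le\psi(D)\le4$.

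When $|D|\le\eta$, the policy posts $w\equiv0$. The step before projection then raises $\psi(D)$ by exactly $\eta/(nd)$ in expectation. At other times, convexity bounds its expected decrease by $O(\alpha\eta)$. Projections cost $O^*(\alpha\eta)$ per step on average. Telescoping gives
$$\frac1T\sum_{t<T}\Pr\bigl(|D^{(t)}|\le\eta\bigr)\le\frac{nd}{\eta}\,O^*(\alpha\eta+1/T)=O^*(\alpha).$$
A union bound over $i$, $j$ and $a$, together with $\Phi\le4n$, completes the proof. ∎
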